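\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NBS}{\mbox{\tt NBS}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\st}{\mathit{start}}
\newcommand{\gl}{\mathit{goal}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Black-Box Bidirectional Search Needs Large Memory\\
for Near-Optimal Node Expansions, Even on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An admissible front-to-end bidirectional search must make at least $\VC$
expansions, where $\VC$ is the size of a minimum vertex cover of the must-expand
graph. The algorithm \NBS\ covers this graph with at most $2\VC$ expansions, but
it stores every state it generates. This paper proves that the storage cannot be
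avoided, even on trees with bounded branching, zero heuristics, and solutions of
$O(\log\VC)$ edges. On such trees, a black-box algorithm with $S$ bits of memory
needs $\Omega(\VC^{3/2}/(S\sqrt{\log\VC}))$ expansions in the worst case to find
the solution, for $S$ between $\log\VC$ and a constant fraction of
$\sqrt{\VC/\log\VC}$. This holds for directed trees with unit costs and for
undirected trees with integer costs. For undirected trees with unit costs we
obtain a similar bound with exponent $4/3$. We further prove that in all three
cases a guarantee of $O(\VC)$ expansions requires $\Omega(\VC)$ bits. The bounds
count re-expansions, use no unproven assumption, and apply to randomized
algorithms that hash or compress states in any way.
\end{abstract}

\section{Introduction}

A search algorithm can be judged by comparing its node expansions with the
number that the problem instance makes unavoidable. For front-to-end
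bidirectional search with consistent heuristics, this number is $\VC$, the size
of a minimum vertex cover of the must-expand graph~\cite{eckerle,chen}. Chen,
Holte, Zilles and Sturtevant~\cite{chen} showed that their algorithm \NBS\ covers
this graph with at most $2\VC$ expansions, and that no admissible deterministic
algorithm has a better worst-case factor.

Their analysis places no limit on memory, and \NBS, like A*, keeps all the states
it generates. For A* there is a familiar remedy. On a tree with unit costs,
iterative deepening~\cite{korf} needs only a stack, and in a blind search it
expands each state at most once per level of the solution. It is natural to ask
whether \NBS\ can be improved in the same way, at least on trees. The vertex cover
bound does not rule this out, since two depth-first searches can expand a cover
while storing almost nothing. What remains is to notice that the two searches
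have met. It is tempting to assume that this requires storing a frontier, but
collision search detects such a meeting with very little memory and without
comparing all pairs of states~\cite{vow}. A lower bound must therefore allow
arbitrary computation on the descriptions of states.

In this paper we prove two such bounds for randomized black-box algorithms. Both
use trees with bounded branching, zero heuristics, and a solution of $O(\log\VC)$
edges, and both count re-expansions. The first shows that an algorithm whose
memory is polynomial in the solution depth and in the size of a state needs
$\VC^{3/2-o(1)}$ expansions on directed unit-cost trees, and $\VC^{4/3-o(1)}$
expansions on undirected unit-cost trees (Theorem~\ref{thm:poly}). Thus there is
no near-optimal bidirectional counterpart of IDA*.

The second applies to much larger memories. For every $S$ up to a constant
fraction of $\VC$, an algorithm with $S$ bits needs $\Omega(\VC\log(\VC/S))$
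expansions on some such trees (Theorem~\ref{thm:linear}). Replacing the factor~2
by any other constant therefore still leaves a requirement of $\Omega(\VC)$ bits,
whereas \NBS\ uses $O(\VC\log\VC)$ bits on the same instances. In this sense the
memory of \NBS\ is optimal up to the number of bits in one state.

\section{Related Work}

The conditions behind the must-expand graph are due to Eckerle et
al.~\cite{eckerle}. Later work showed that $\VC$ is attained by a suitably tuned
algorithm~\cite{shaham}, and studied the instance optimality of bidirectional
Dijkstra when edge accesses are counted~\cite{haeupler,bertram}. None of these
bounds depends on memory. Several bidirectional algorithms are designed for
restricted memory~\cite{kaindl,felner,shperberg}, and our results limit what any
black-box algorithm of this kind can guarantee. Strong time-space lower bounds
are known for reachability in directed graphs~\cite{edmonds}, but they use graphs
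in which many paths lead to the same state.

Detecting that two frontiers of $N$ states meet is a form of set disjointness.
Ignoring logarithmic factors, storing one frontier in batches takes time
$N^2/S$~\cite{rosenbaum}. If any state of either frontier can be produced cheaply
from its index, collision search takes time $N^{3/2}/\sqrt S$~\cite{vow,bcm}. For
the closely related element distinctness problem, polynomial lower bounds are
known when the algorithm's use of the elements is restricted~\cite{yao,magniez}.
For unrestricted algorithms the best published bound we know of is
$\Omega(N\sqrt{\log(N/S)/\log\log(N/S)})$~\cite{ajtai,bssv}. Polynomial bounds for
unrestricted algorithms have been proved for listing many
collisions~\cite{dinur} and, recently, for a specially designed nested collision
problem with a short output~\cite{hao}. We do not improve the bounds for element
distinctness. We use a feature that search has and arrays lack: a state must be
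reached before it can be read, and a tree can make it costly to reach a state
again.

Several of our techniques are borrowed. Cutting a computation into segments and
taking a union bound over memory contents is due to Borodin and
Cook~\cite{borodin}. Finding two parts of the input that are never read together
is a standard method for multihead automata and data
streams~\cite{yaorivest,bjr,schweikardt}, and those results are the closest
relatives of Theorem~\ref{thm:poly}. Theorem~\ref{thm:linear} combines the random
two-coloring of segments used for branching programs~\cite{bjs,bssv} with the
entropy argument for disjointness~\cite{razborov,bjks}. Random state names are
used as in~\cite{childs}.

\section{Terminology and Notation}

We follow the notation of~\cite{chen}. A state space is a finite graph with edge
costs and two distinguished states, $\st$ and $\gl$. The distance from $u$ to $v$
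is $d(u,v)$, and $C^*=d(\st,\gl)$. Both heuristics are zero throughout, so they
are consistent. A pair of states $(u,v)$ is then \emph{surely expanded} (s.e.) if
\[
  d(\st,u)+d(v,\gl)<C^*.
\]
The must-expand graph joins a forward copy of $u$ to a backward copy of $v$ for
each s.e.\ pair $(u,v)$, and $\VC$ is the size of its smallest vertex cover.
Logarithms are to base~2.

Every state has a distinct $w$-bit \emph{name}. An \emph{expansion} takes any
$w$-bit string. If the string names a state, the result lists the names of both
its successors and its predecessors, in sorted order, with the edge costs.
Otherwise the result says that there is no such state. Expansions are the only
access to the state space, and repeated expansions are counted.

\begin{definition}
An \emph{$S$-bit algorithm} keeps a string of $S$ bits, initially zero, between
expansions. In each step it computes from this string what to expand, and then
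computes a new string from the old one and the result. These computations are
arbitrary. They may also use, free of charge, the step number, the names of $\st$
and $\gl$, and a read-only random string of unlimited length. The algorithm
returns a solution by writing the names of its states, in order, on a write-only
tape.
\end{definition}

The deterministic black-box (DXBB) algorithms of~\cite{eckerle,chen} are a special
case when their total storage is $S$ bits. So are algorithms that use hash
functions, Bloom filters or compressed frontiers. We do not require
admissibility, and the algorithm may know $C^*$ and all the parameters below.

\section{Trees That Are Easy to Cover}\label{sec:trees}

Let $m$, $L$ and $Z$ be powers of two, each at least~4, and put
\[
  z=\log Z,\qquad N=mL,\qquad n=mZ,\qquad w=\log(NZ)+5 .
\]
In every application $L\le Z$, so $w=O(\log n)$.

\begin{definition}
The \emph{forward half} consists of the following complete binary trees, with
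edges directed away from $\st$.
\begin{itemize}
\item One tree has root $\st$ and $m$ leaves.
\item Each of these leaves is the root of a \emph{screen}, a tree with $Z$ leaves.
One leaf of each screen is its \emph{gate}.
\item Each gate has an edge to the root of its own \emph{block}, a tree with $L$
leaves. The leaves of blocks are called \emph{ports}.
\end{itemize}
The \emph{backward half} is built in the same way from $\gl$, with all edges
reversed. An \emph{hourglass} consists of two complete binary trees of depth $z$
with a common root, its \emph{center}. One tree is directed toward the center and
its $Z$ leaves are the \emph{inputs}. The other is directed away from the center
and its $Z$ leaves are the \emph{outputs}. One input is the \emph{entry} and one
output is the \emph{exit}.
\end{definition}

Each half has $m$ blocks and $N$ ports. The hourglasses connect the halves.

\begin{definition}
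An \emph{instance} consists of the two halves, $3N$ hourglasses and a
\emph{wiring}. The wiring assigns distinct hourglasses to the forward ports and
distinct hourglasses to the backward ports. It adds an edge from each forward
port to the entry of its hourglass, and an edge to each backward port from the
exit of its hourglass. These entries and exits are \emph{attached}. The instance
is \emph{null} if no hourglass is assigned to both a forward and a backward port,
and \emph{planted} if exactly one is.

In a \emph{random} null or planted instance, the wiring is uniform among those of
that kind, every gate, entry and exit is uniform among its $Z$ candidates, and the
names are a uniform injection into $\{0,1\}^w$. All these choices are independent.
\end{definition}

A null instance has no solution. A planted instance has exactly one:
\[
 \st\leadsto\text{gate}\leadsto\text{port}\to
 \underbrace{\text{entry}\leadsto\text{center}\leadsto\text{exit}}_{\text{shared hourglass}}
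 \to\text{port}\leadsto\text{gate}\leadsto\gl .
\]
It has $2D=O(\log n)$ edges, where $D=\log N+2z+2$. Apart from the unassigned
hourglasses, which are unreachable, a planted instance is a tree even when edge
directions are ignored. No state has more than two successors or two
predecessors.

The idea is as follows. Both searches can reach the centers of their hourglasses.
To pass through an hourglass, however, a search must examine about $Z$ states, so
it is much cheaper to notice that some center has been reached from both sides.
An algorithm with little memory has to return to each block many times to do
this. Each return costs about $Z$ expansions in the screen, unless the algorithm
has spent memory on remembering the way.

We use three versions of an instance. The \emph{directed version} is the one just
defined, with unit costs. In the \emph{undirected version} every edge can be used
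both ways at unit cost. The \emph{weighted version} is also undirected, but an
hourglass edge between depths $j-1$ and $j$ from the center costs $2^{j-1}$.

\begin{lemma}\label{lem:vc}
A planted instance has $n\le\VC\le14n$ in the directed and weighted versions if
$Lz\le Z$, and in the undirected version if $L^2\le Z$.
\end{lemma}

\begin{proof}
The centers assigned to forward ports are at distance $C^*/2$ from $\st$, and
symmetrically for $\gl$. Each of the $n$ forward screen leaves therefore forms an
s.e.\ pair with each of the $n$ backward screen leaves, so $\VC\ge n$.

Let $F$ be the set of states at distance less than $C^*/2$ from $\st$, and define
$B$ symmetrically. Every s.e.\ pair $(u,v)$ has $u\in F$ or $v\in B$, so it is
enough to show $|F|\le7n$. The forward half has at most $2mZ+2mL\le4n$ states. The
rest of $F$ lies in the $N$ hourglasses assigned to forward ports.

In the directed version each of them contributes the $z$ states that precede the
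center on the path from the entry. The same is true in the weighted version: from
depth $j$ the center is at distance $2^j-1$, whereas an edge away from the center
costs $2^j$. In the undirected version a state of $F$ is reached from the entry by
$j\le z-1$ steps toward the center and at most $\min(j,z-1-j)$ steps away from it.
This gives $\sum_{j<z}2^{\min(j,z-1-j)}\le3\sqrt Z$ states. In all cases the
hourglasses contribute at most $3n$ states in total.
\end{proof}

Two depth-first searches with distance limit $C^*/2$ expand $F$ and $B$. They
cover all s.e.\ pairs with $O(\VC)$ expansions and $O(\log^2\VC)$ bits. \NBS\ also
finds the solution and halts, within $2\VC$ expansions and $O(\VC\log\VC)$ bits.
Indeed, until its searches meet, the solution path contains an s.e.\ pair of open
states, and afterwards \NBS\ stops as soon as no s.e.\ pair is open. The pairs it
selects thus form a matching in the must-expand graph.

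Give each state a \emph{level}, so that $\st$ has level $0$, centers have level
$D$, and each directed edge increases the level by one. From now on we work with
the directed version and let every expansion also report the level of the state.
The result of an expansion in either other version can be computed from this, so
our lower bounds apply to all three.

A \emph{detector} is an algorithm that makes a fixed number of expansions and then
accepts or rejects according to its memory. Its \emph{advantage} is its
probability of accepting a random planted instance minus its probability of
accepting a random null instance.

\begin{lemma}\label{lem:detector}
Suppose an $S$-bit algorithm returns the solution of a random planted instance
within $T$ expansions with probability at least $1/2$. Then there is an
$(S+O(w))$-bit detector with $T+2D$ expansions and advantage at least $1/2$.
\end{lemma}

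\begin{proof}
Simulate $T$ steps of the algorithm. As names are written, check with one extra
expansion each that they form a path of $2D$ edges from $\st$ to $\gl$, and accept
if they do. Pausing the simulation requires storing one expansion result, one
name and a few counters. No null instance is accepted.
\end{proof}

An algorithm that returns only the optimal cost, with $\infty$ for an unsolvable
instance, is already a detector.

\section{Which Blocks Can Be Reached with Bounded Memory}

Fix an $S$-bit detector. We cut its run into $W$ \emph{segments} of $SZ$
consecutive expansions, padding the last segment with expansions of $\st$.

\begin{definition}
An expansion \emph{touches} a block if it expands a state of the block, or an
entry or exit attached to one of the block's ports. An expansion is \emph{idle} if
it expands an entry or exit that is not attached.
\end{definition}

The next lemma says that a segment touches only $O(S)$ blocks, whatever the
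algorithm has chosen to remember.

\begin{lemma}\label{lem:touch}
Let $w\le S\le N$, and run the detector on a random null instance.
\begin{enumerate}
\item[(a)] The number $Q$ of blocks touched by any given segment satisfies
$\E[Q^2]\le101S^2$, and hence $\E[Q]\le11S$.
\item[(b)] The expected number of idle expansions in the run is at most $SW$.
\item[(c)] Choose a forward block and a backward block uniformly, independently of
each other and of the run. The probability that some segment touches both is at
most $26WS^2/m^2$. The expected number of segments that touch at least one of them
is at most $11SW/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the random string, the wiring, and the names of all states outside the
blocks. Suppose first that the segment starts from a fixed memory string that does
not depend on the remaining random choices.

Call each of the following a \emph{hiding set}: the leaves of a screen, the inputs
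of an hourglass assigned to a forward port, and the outputs of an hourglass
assigned to a backward port. Hiding sets are disjoint and have $Z$ states each.
Each contains one uniformly random \emph{special} state (its gate, entry or exit),
which is adjacent to a known block. A block is \emph{opened} when the segment first
expands one of its states or a special state adjacent to it. Every touched block is
opened. When a block is opened, we reveal the names of its states and the positions
of all special states adjacent to it.

An expansion that opens no block tells us nothing about the unopened blocks, except
that the expanded string does not name one of their states or special states. So,
given the history of the segment, each special state of an unopened block is
uniform among the unexpanded states of its hiding set. Likewise, the states of
unopened blocks are named by a uniform injection into the strings that are neither
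known names nor already expanded.

Call an opening \emph{late} if it occurs in a hiding set of which the segment has
already expanded at least $Z/2$ states. There are at most $2S$ late openings. Any
other expansion in a hiding set opens a block with conditional probability at most
$2/Z$. The only remaining way to open a block is to guess a name. The instance has
at most $20NZ$ states, at most $4N$ of them lie in blocks, and the segment has at
most $NZ$ expansions. Since $2^w=32NZ$, a guess succeeds with conditional
probability at most $4N/(11NZ)<2/Z$.

The number $X$ of openings that are not late therefore satisfies
\[
  \E[2^X]\le(1+2/Z)^{SZ}\le e^{2S}\le2^{3S}.
\]
By Markov's inequality, $X\ge8S$ with probability at most $2^{-5S}$. A union bound
over the $2^S$ possible starting strings shows that, in the actual run, $Q>10S$
with probability at most $2^{-4S}$. As $Q\le2m\le2^S$, we get
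$\E[Q^2]\le100S^2+1$.

(b) No expansion result depends on the positions of unattached entries and exits.
Given the run, they are still uniform, so each of the $WSZ$ expansions is idle with
probability at most $1/Z$.

(c) A segment that touches $Q_F$ forward and $Q_B$ backward blocks touches both
chosen blocks with probability $Q_FQ_B/m^2\le Q^2/(4m^2)$. It touches at least one
of them with probability at most $Q/m$. Now apply (a) and sum over the segments.
\end{proof}

\section{Polynomial Suboptimality in State Expansions}

Two strings $a,b\in\{0,1\}^\ell$ are \emph{disjoint} if no coordinate $c$ has
$a_c=b_c=1$, and \emph{uniquely intersecting} if exactly one does. We use the
following form of the communication lower bound for disjointness. It follows from
the usual form, with error $1/3$, by a constant number of repetitions.

\begin{theorem}[\cite{ks,razborov,bjks}]\label{thm:disj}
Let Alice hold $a\in\{0,1\}^\ell$ and Bob hold $b\in\{0,1\}^\ell$. Suppose that for
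some $p$, a protocol with shared randomness accepts every disjoint pair with
probability at most $p$ and every uniquely intersecting pair with probability at
least $p+1/4$. Then it exchanges $\Omega(\ell)$ bits in the worst case.
\end{theorem}

We turn a pair of strings into an instance as follows.

\begin{definition}\label{def:embed}
Let $x_1,\dots,x_\ell$ be distinct forward ports and $y_1,\dots,y_\ell$ distinct
backward ports, chosen randomly so that each pair $(x_c,y_c)$ is uniform over all
$N^2$ pairs. Using an independent uniform ordering of the hourglasses, give three
hourglasses $s_c,u_c,v_c$ to each coordinate $c$, and assign one further hourglass
to each remaining port. Choose gates, entries, exits and names as in a random
instance. The \emph{embedding} of $(a,b)$ assigns $s_c$ to $x_c$ if $a_c=1$, and
$u_c$ otherwise. It assigns $s_c$ to $y_c$ if $b_c=1$, and $v_c$ otherwise.
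\end{definition}

There are enough hourglasses, since $3\ell+2(N-\ell)\le3N$. The bit $a_c$ can affect
only the expansions of $x_c$ and of the entries of $s_c,u_c,v_c$. The bit $b_c$ can
affect only the expansions of $y_c$ and of their exits.

\begin{lemma}\label{lem:embed}
The embedding of a uniquely intersecting pair is a random planted instance. The
embedding of a disjoint pair is a random null instance that is independent of the
chosen ports. In the disjoint case, given the instance, any fixed hourglass belongs
to any fixed coordinate with probability $1/N$.
\end{lemma}

\begin{proof}
Once the ports are fixed, the wiring is the image of a fixed wiring under a uniform
permutation of the hourglasses. If $a$ and $b$ intersect only at $c$, it is thus
uniform among the planted wirings in which $x_c$ and $y_c$ share an hourglass, and
$(x_c,y_c)$ is uniform. If they are disjoint, it is a uniform null wiring, whatever
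the ports are. Coordinate $c$ then has the hourglass assigned to $x_c$, the one
assigned to $y_c$, and one unassigned hourglass. Given the instance, each of these
is uniform among the $N$ hourglasses of its kind.
\end{proof}

\begin{lemma}\label{lem:main}
There is a constant $\gamma>0$ such that the following holds for all sufficiently
large $m$. If $L=m$ and $w\le S\le N$, then every $S$-bit detector with $W$ segments
and advantage at least $1/2$ satisfies $WS^2\ge\gamma m^2$.
\end{lemma}

\begin{proof}
We may assume $WS^2\le m^2/260$. We construct a protocol for strings of length
$\ell=L$. With their shared randomness, Alice and Bob choose a forward block $i$
and a backward block $j$ uniformly and independently. They let $x_1,\dots,x_L$ and
$y_1,\dots,y_L$ be independent uniform orderings of the ports of these two blocks.
They also share the other choices in Definition~\ref{def:embed} and the detector's
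random string.

Alice \emph{owns} the ports of block $i$ and the entries of the $3L$ hourglasses
that belong to coordinates. Bob owns the ports of block $j$ and the exits of the
same hourglasses. Both can tell from a name who owns it, and each can compute the
result of expanding anything the other does not own. Alice starts to simulate the
detector on the embedding of $(a,b)$. When the simulating player is about to expand
a state owned by the other, that player hands over the simulation by sending the
memory string and the step number. This takes $O(S)$ bits, because
$WSZ\le NZ<2^S$. If more than
\[
  K=130SW/m
\]
handovers are needed, the protocol stops and accepts. Otherwise it gives the
detector's answer. It exchanges $O(SK+1)$ bits.

Let $p$ be the probability that the detector accepts a random null instance. By
Lemma~\ref{lem:embed}, the protocol accepts every uniquely intersecting pair with
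probability at least $p+1/2$.

Now let $a$ and $b$ be disjoint, and consider the detector's full run. The instance
is a random null instance, independent of $(i,j)$. Let $X$ be the number of segments
that touch $i$ or $j$, and $Y$ the number of idle expansions of owned states.
Lemma~\ref{lem:touch}(c) gives $\E[X]\le11SW/m$. Each hourglass belongs to some
coordinate with probability $L/N=1/m$, so Lemma~\ref{lem:touch}(b) gives
$\E[Y]\le SW/m$.

An expansion of a state owned by Alice is idle or touches $i$. An expansion of a
state owned by Bob is idle or touches $j$. Suppose no segment touches both blocks.
If the idle expansions are ignored, there is then at most one handover in each of
the $X$ segments, and none elsewhere. Each idle expansion adds at most two
handovers, so there are at most $X+2Y$ in all. Some segment touches both blocks
with probability at most $26WS^2/m^2\le1/10$, and $X+2Y>K$ with probability at most
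$1/10$ by Markov's inequality. Hence the protocol accepts $(a,b)$ with probability
at most $p+1/5$.

Theorem~\ref{thm:disj} now gives $SK+1=\Omega(m)$, that is, $WS^2=\Omega(m^2)$.
\end{proof}

Choosing $Z$ as small as Lemma~\ref{lem:vc} permits yields our first bound.

\begin{theorem}\label{thm:poly}
There is a constant $\varepsilon>0$ such that, in each version and for infinitely
many $n$, the parameters can be chosen so that $n\le\VC\le14n$ and the following
holds. Let an $S$-bit algorithm return the solution of a random planted instance
within $T$ expansions with probability at least $1/2$.
\begin{enumerate}
\item[(a)] In the directed and weighted versions, if
$\log n\le S\le\varepsilon\sqrt{n/\log n}$, then
\[
  T\ \ge\ \frac{\varepsilon\,n^{3/2}}{S\sqrt{\log n}}\,.
\]
\item[(b)] In the undirected version, if $\log n\le S\le\varepsilon n^{1/3}$, then
$T\ge\varepsilon n^{4/3}/S$.
\end{enumerate}
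\end{theorem}

\begin{proof}
Let $L=m$ be a large power of two. For (a), let $Z$ be the power of two in
$[2m\log m,\,4m\log m)$. Then $z\le2\log m$, so $Lz\le Z$, and
$m=\Theta(\sqrt{n/\log n})$. For (b), let $Z=m^2$, so that $m=n^{1/3}$.
Lemma~\ref{lem:vc} gives the bounds on $\VC$.

Lemma~\ref{lem:detector} gives a detector with $T+2D$ expansions and $S'=\Theta(S)$
bits, where we may take $S'\ge w$. If $\varepsilon$ is small enough, then $S'\le N$
and $S'^2\le\gamma m^2/2$. By Lemma~\ref{lem:main},
\[
  \Bigl(\frac{T+2D}{S'Z}+1\Bigr)S'^2\ \ge\ \gamma m^2,
  \qquad\text{and so}\qquad
  T+2D\ \ge\ \frac{\gamma m^2Z}{2S'}=\frac{\gamma mn}{2S'}\,.
\]
The last expression is $\Omega(n)$ while $D=O(\log n)$. Hence $T=\Omega(mn/S)$.
\end{proof}

Solutions have $O(\log n)$ edges and names have $O(\log n)$ bits, so the theorem
covers every algorithm whose memory is comparable to that of a depth-first search.
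By Markov's inequality, it also bounds the expected number of expansions.

\begin{corollary}
Let a black-box search algorithm use memory polynomial in the number of edges of the
solution and the length of a name. Its expected number of expansions is at least
$\VC^{3/2-o(1)}$ on an infinite family of directed unit-cost instances, and at least
$\VC^{4/3-o(1)}$ on an infinite family of undirected unit-cost instances. In both
families the reachable states form a tree with bounded branching.
\end{corollary}

\section{The Memory Needed for Any Constant Factor}

When $S$ exceeds $\sqrt n$, the argument above says nothing, since one handover can
carry as many bits as Alice's input. We now make the blocks small and compare many
forward blocks with many backward blocks at once. Which blocks can be compared
depends on the run, so we analyze the detector directly instead of building a
protocol.

\begin{lemma}\label{lem:many}
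Let $k\ge1$ be an integer, $L=2^{250k}$, $Z=L^2$ and $S=m/2^{9k}$, and suppose
$S\ge w$. Every $S$-bit detector with $kn$ expansions has advantage less than $1/2$.
\end{lemma}

\begin{proof}
The detector has $W=k2^{9k}$ segments, so $SW=km$. We use the embedding with
$\ell=N$, where $(x_c)$ and $(y_c)$ are independent uniform orderings of all forward
and all backward ports. Let $\omega$ consist of all the random choices of the
embedding and the detector's random string. Together, $\omega$ and $(a,b)$ determine
the run.

Draw a random disjoint pair as follows. Choose $\rho\in\{\mathsf A,\mathsf B\}^N$
and $\xi\in\{0,1\}^N$ uniformly and independently. Put $(a_c,b_c)=(\xi_c,0)$ if
$\rho_c=\mathsf A$, and $(a_c,b_c)=(0,\xi_c)$ if $\rho_c=\mathsf B$.

\medskip\noindent\emph{Step 1: a short record of the run.}
For each segment, the \emph{record} $\Pi$ lists the memory string at its end, the
blocks it touches, and the coordinates in whose hourglasses it makes an idle
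expansion. A random subset of a $g$-element set whose expected size is at most
$t\le g$ has entropy at most $t\log(eg/t)$. The touched blocks form a subset of
$2mW$ segment--block pairs, and the idle coordinates form a subset of $NW$
segment--coordinate pairs. By Lemma~\ref{lem:touch}, their expected sizes are at
most $11SW$ and $SW$. So the entropy of the record satisfies
\begin{equation}\label{eq:entropy}
  H(\Pi)\ \le\ SW+11SW\log\frac mS+SW\log\frac{eN}{S}\ \le\ 400k^2m .
\end{equation}

Call a coordinate $c$ \emph{good} for a record if it is never listed as idle, no
segment touches both the block of $x_c$ and the block of $y_c$, and at most $110k$
segments touch one of these two blocks. For any fixed disjoint pair and any $c$,
Lemmas~\ref{lem:touch} and~\ref{lem:embed} and Markov's inequality give
\begin{equation}\label{eq:good}
  \Pr_\omega[c\text{ is not good}]\ \le\ \frac kL+\frac{26k}{2^{9k}}+\frac1{10}\ <\ \frac15 .
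\end{equation}

\medskip\noindent\emph{Step 2: a product structure.}
Fix $\omega$, a record $\pi$, and a coloring of the segments red and blue. Let
$\Gamma$ be the set of coordinates $c$ that are good for $\pi$ and for which only
red segments touch the block of $x_c$ and only blue segments touch the block of
$y_c$.

Suppose that $(a,b)$ and $(a',b')$ are arbitrary pairs that agree outside $\Gamma$
and both have record $\pi$. We claim that $(a,b')$ also has record $\pi$. An
expansion that can be affected by $b_c$ either touches the block of $y_c$ or is an
idle expansion in an hourglass of $c$. For $c\in\Gamma$, no red segment of the run on
$(a,b)$ makes such an expansion. Started from the same memory string, a red segment
therefore makes the same expansions, with the same results, on $(a,b')$ as on
$(a,b)$. Symmetrically, a blue segment behaves on $(a,b')$ as it does on $(a',b')$.
The result of an expansion shows whether an entry or exit is attached, so each
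segment also contributes the same part of the record. The claim follows by induction
on the segments.

Thus, when the coordinates outside $\Gamma$ are fixed, the pairs
$(a_\Gamma,b_\Gamma)$ with record $\pi$ form a Cartesian product.

\medskip\noindent\emph{Step 3: changing one coordinate.}
Keep $\omega$, $\pi$ and the coloring fixed. Let $\mu(\pi)$ be the probability that
the random disjoint pair has record $\pi$. For bits $r,t$, let $\mu^c_{rt}(\pi)$ be
the same probability after $(a_c,b_c)$ is overwritten by $(r,t)$. Let $p$ and
$p^c_{rt}$ be these probabilities conditioned on $\rho$ and on the bits of $\xi$
outside $\Gamma$. Note that $p^c_{rt}$ does not depend on $\rho_c$.

Let $c\in\Gamma$. Given $\rho$, the strings $a_{\Gamma\setminus\{c\}}$ and
$b_{\Gamma\setminus\{c\}}$ depend on disjoint sets of bits of $\xi$, so they are
independent. By Step~2, $p^c_{rt}=\alpha_r\beta_t$ for some nonnegative numbers
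$\alpha_0,\alpha_1,\beta_0,\beta_1$. With $\alpha=\min(\alpha_0,\alpha_1)$ and
$\beta=\min(\beta_0,\beta_1)$ we obtain
\begin{equation}\label{eq:cut}
  p^c_{00}-p^c_{11}\ \le\ (\alpha_0-\alpha)\beta_0+\alpha_0(\beta_0-\beta)
  \ \le\ |p^c_{10}-p^c_{00}|+|p^c_{01}-p^c_{00}| .
\end{equation}

Now condition also on the record being $\pi$, and let
$\theta_c=|\Pr[\xi_c=1]-\Pr[\xi_c=0]|$ under this conditioning, with $\theta_c=0$ if
$p=0$. Then $2p\theta_c$ equals the first term on the right of~\eqref{eq:cut} if
$\rho_c=\mathsf A$, and the second if $\rho_c=\mathsf B$. Averaging~\eqref{eq:cut}
over $\rho$ and the bits of $\xi$ outside $\Gamma$ gives
\[
  \mu^c_{00}(\pi)-\mu^c_{11}(\pi)\ \le\ 4\,\E[p\,\theta_c].
\]
Under the full conditioning, $\xi_\Gamma$ is uniform on a set of $p2^{|\Gamma|}$
strings, and $\xi_c$ has entropy at most $1-\theta_c^2/2$. Subadditivity of entropy
gives $\sum_{c\in\Gamma}\theta_c^2\le2\log(1/p)$, and so
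$\sum_{c\in\Gamma}\theta_c\le\sqrt{2N\log(1/p)}$. The function $p\sqrt{\log(1/p)}$ is
concave on $[0,1]$, and $\E[p]=\mu(\pi)$. Writing $x^+$ for $\max(x,0)$, we conclude
that
\begin{equation}\label{eq:onerecord}
  \sum_{c\in\Gamma}\bigl(\mu^c_{00}(\pi)-\mu^c_{11}(\pi)\bigr)^+
  \ \le\ 4\sqrt{2N}\;\mu(\pi)\sqrt{\log(1/\mu(\pi))}\,.
\end{equation}

\medskip\noindent\emph{Step 4: averaging.}
In~\eqref{eq:onerecord}, only $\Gamma$ depends on the coloring. Under a uniformly
random coloring, each coordinate that is good for $\pi$ lies in $\Gamma$ with
probability at least $2^{-110k}$. Average~\eqref{eq:onerecord} over colorings, sum
over $\pi$, and average over $\omega$. Jensen's inequality,
$H(\Pi\mid\omega)\le H(\Pi)$ and~\eqref{eq:entropy} give
\begin{equation}\label{eq:total}
  \frac1N\sum_{c=1}^N\ \E_\omega\!\!\sum_{\pi:\ c\text{ good}}\!\!
  \bigl(\mu^c_{00}(\pi)-\mu^c_{11}(\pi)\bigr)^+
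  \ \le\ 2^{110k}\cdot4\sqrt{\frac{800k^2}{L}}\ <\ \frac1{100}\,.
\end{equation}

By Lemma~\ref{lem:embed}, overwriting coordinate $c$ by $(0,0)$ produces a random
null instance, and overwriting it by $(1,1)$ produces a random planted instance. The
detector's answer is determined by $\omega$ and the record. For every $c$, its
advantage is therefore at most
$\E_\omega\sum_\pi(\mu^c_{00}(\pi)-\mu^c_{11}(\pi))^+$. The records for which $c$ is
not good contribute less than $1/5$, by~\eqref{eq:good}. For some $c$ the other
records contribute less than $1/100$, by~\eqref{eq:total}.
\end{proof}

\begin{theorem}\label{thm:linear}
There is a constant $\varepsilon>0$ such that, for every power of two $n$ and every
integer $S$ with $1\le S\le\varepsilon n$, the parameters can be chosen (depending on
$S$) so that the following holds in all three versions. Planted instances have
$n\le\VC\le14n$, and every $S$-bit algorithm that returns the solution of a random
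planted instance within $T$ expansions with probability at least $1/2$ has
\[
  T\ \ge\ \varepsilon\,n\log(n/S).
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor\log(n/S)/1100\rfloor$. By taking $\varepsilon$ small we ensure that
$k\ge1$ and that $n$ is large. Put $L=2^{250k}$, $Z=L^2$ and $m=n/Z$. Both conditions
of Lemma~\ref{lem:vc} hold.

Let $S'=m/2^{9k}=n/2^{509k}$. Then $S'\ge2S$ and $S'\ge\sqrt n$, while $w\le2\log n$.
So $S'\ge w$, and the detector of Lemma~\ref{lem:detector} fits in $S'$ bits. If
$T\le kn/2$, it makes at most $kn$ expansions, which contradicts
Lemma~\ref{lem:many}. Hence $T>kn/2$.
\end{proof}

We have made no attempt to optimize the constants. The theorem has the following
consequence for algorithms with a guarantee like that of \NBS.

\begin{corollary}
For every $\kappa\ge1$ there is a $\delta>0$ such that the following holds in each
version. If a black-box algorithm solves every planted instance with at most
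$\kappa\VC$ expected expansions, then there are planted instances with arbitrarily
large $\VC$ on which it can use more than $\delta\VC$ bits.
\end{corollary}

\begin{proof}
Choose $\delta$ so that $14\delta\le\varepsilon$ and
$\varepsilon\log(1/(14\delta))>28\kappa$. Apply Theorem~\ref{thm:linear} with $n$
large and $S=\lfloor14\delta n\rfloor$. By Markov's inequality, the algorithm
finishes within $28\kappa n$ expansions with probability at least $1/2$. It therefore
cannot stay within $S$ bits on all of these instances.
\end{proof}

\section{Conclusion}

The vertex cover bound accounts for the states that a bidirectional search must
expand, but not for the work of noticing that its two searches have met. This paper
shows that, for black-box algorithms with little memory, the second cost can be
polynomially larger than the first, even on trees of logarithmic depth. It also shows
that every constant-factor guarantee requires $\Omega(\VC)$ bits in the worst case,
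so the memory of \NBS\ is within a logarithmic factor of optimal on these trees.

We have not determined the whole tradeoff. On our instances, storing one frontier in
batches takes about $\VC^2/S$ expansions, up to logarithmic factors, and our lower
bounds do not match this. For $S$ above $\sqrt{\VC}$ we prove only a logarithmic
overhead. The proofs also rely on the screens, so they do not apply to complete trees
or to any particular puzzle whose structure the algorithm can exploit.

\end{document}
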